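\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,noend,ruled,noline]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{PROPm Allocations via the Last Diminisher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baklanov, Garimidi, Gkatzelis, and Schoepflin proved that indivisible goods can always be divided among agents with nonnegative additive valuations so that the outcome is proportional up to the maximin good (PROPm), and that such an allocation can be found in polynomial time. We give a short, self-contained proof of their theorem. Our algorithm repeatedly hands out a minimal set of goods that would satisfy some remaining agent, and its correctness follows from one invariant with a one-line calculation. For $n$ agents and $m$ goods, it uses $O(n^2m)$ arithmetic operations. The argument also extends to monotone subadditive valuations given by value oracles.
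\end{abstract}

\section{Introduction}

Suppose that a set $M$ of indivisible goods has to be shared by $n$ agents whose valuations are nonnegative and additive. A natural goal, known as \emph{proportionality}, is to give each agent $i$ a bundle worth at least $v_i(M)/n$ to her. Two agents competing for one good already put this goal out of reach, so it is customary to let each agent fall short by the value of a good that she did not receive.

The strength of the resulting guarantee depends on which good is used. PROP1 uses the agent's favorite good outside her bundle, and it can always be met~\cite{CFS17}. PROPx uses her least favorite one, and it sometimes cannot be met~\cite{Moulin19,AMS20}. The intermediate notion PROPm~\cite{BGGS21a} asks that, if an agent falls short, then some other agent holds a nonempty bundle in which \emph{every} good would cover the shortfall.

Baklanov \textit{et al.}\ first obtained PROPm allocations for at most five agents~\cite{BGGS21a}, and then for any number of agents, in polynomial time~\cite{BGGS21b}. The general proofs that we know of~\cite{BGGS21b,KM22} repeatedly revise a tentative solution with the help of an auxiliary graph. We show that no revision is needed: the agents can be served one at a time, much as in the classical last diminisher protocol for cutting a cake.

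\section{Related Work}

We know of two earlier proofs of the general theorem. In that of Baklanov \textit{et al.}~\cite{BGGS21b}, large goods are first removed, and one agent cuts the rest into $n$ bundles. The other agents and the bundles are then grouped into sub-problems, which are solved recursively. The grouping is maintained through a reachability analysis, with three cases, in a graph of sub-problems. Kobayashi and Mahara~\cite{KM22} establish the stronger guarantee PROPavg, in which the maximum in the definition of PROPm is replaced by an average. They move goods between bundles, guided by Hall's theorem, until $n-1$ agents can be matched to bundles whichever bundle the last agent picks. Their starting point comes from an EFX-with-charity allocation~\cite{CKMS21} or, in the polynomial-time version, from a recursive call.

The outline of our algorithm is that of the Banach--Knaster last diminisher protocol~\cite{Steinhaus48}. Related moving-knife procedures for indivisible goods achieve proportionality up to the most valuable good~\cite{Suksompong19}. Inclusion-minimal bundles are also a familiar tool. Brams \textit{et al.}~\cite{BKK14} use them to find proportional allocations when these exist, and Chaudhury \textit{et al.}~\cite{CKMS21} use minimal envied sets in their work on EFX with charity. Li \textit{et al.}~\cite{LSW26} use minimal sets worth half of the goods shared by two agents to obtain PROPm orientations of multigraphs, and they find these sets by the same kind of scan as in Section~\ref{sec:time}. Counting the least valued goods of other bundles when deciding whether a bundle is acceptable also appears in~\cite{KM22}. What we add is the observation that, if such a correction is carried from each round of the last diminisher protocol to the next, then the rounding losses do not accumulate.

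Beyond additive valuations, Andersen \textit{et al.}~\cite{ACIS25} compute PROP1 allocations in polynomial time for nonnegative subadditive valuations, including non-monotone ones. Garg and Sharma~\cite{GS25} map the implications among many fairness notions, using a modified definition of PROPm. We use the original definition.

\section{Our Results}

Our main contribution is a new proof of the theorem of~\cite{BGGS21b}, with an explicit bound on the running time.

\begin{theorem}\label{thm:main}
Every instance with $n\geq 1$ agents, $m\geq 1$ indivisible goods, and nonnegative additive valuations has a PROPm allocation of all the goods. One can be computed with $O(n^2m)$ arithmetic operations and comparisons, and in polynomial time when the values are rational.
\end{theorem}

The proof uses no earlier results, and it needs no preprocessing, graphs, matchings, or recursion. Existence is proved in Section~\ref{sec:correct} and the time bound in Section~\ref{sec:time}. Section~\ref{sec:subadd}, which is not needed for Theorem~\ref{thm:main}, adapts the argument to monotone subadditive valuations.

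\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $M$ the set of $m$ goods. Agent $i$ values good $j$ at $v_{ij}\geq 0$ and a set $S\subseteq M$ at $v_i(S)=\sum_{j\in S}v_{ij}$. Her \emph{proportional share} is $p_i=v_i(M)/n$. We write $m_i(S)=\min_{j\in S}v_{ij}$ and set $m_i(\emptyset)=0$, so an empty bundle never helps to cover a shortfall.

An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions $M$ into $n$ possibly empty bundles. Let $d_i(X)=\max_{k\neq i}m_i(X_k)$, with $d_i(X)=0$ if $n=1$. Agent $i$ is \textbf{PROPm-satisfied} by $X$ if
\[
v_i(X_i)+d_i(X)\geq p_i,
\]
and $X$ is \textbf{PROPm} if this holds for all $i\in N$.

\section{PROPm Algorithm}

Algorithm~\ref{alg:main} keeps a set $A$ of agents who are still waiting and a set $R$ of goods that are still available. Each waiting agent $i$ has a \textbf{credit} $c_i$. This is the largest value of $m_i(X_k)$ among the bundles $X_k$ handed out so far, or $0$ if there are none. We say that $i$ \textbf{accepts} a set $S$ if
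\[
v_i(S)+c_i\geq p_i,
\]
and that she \textbf{rejects} it otherwise. Each round hands out a \textbf{minimal accepted set}: a set that some waiting agent accepts, and whose proper subsets are rejected by \emph{all} waiting agents. This set may be empty.

\begin{algorithm}[ht]
\DontPrintSemicolon
$A\leftarrow N$, \ $R\leftarrow M$, \ and $c_i\leftarrow 0$ for all $i\in N$\;
\While{$|A|>1$}{
  Choose a minimal accepted set $S\subseteq R$ and an agent $k\in A$ who accepts it\;\label{line:choose}
  $X_k\leftarrow S$, \ $A\leftarrow A\setminus\{k\}$, \ $R\leftarrow R\setminus S$\;
  $c_i\leftarrow\max\{c_i,\,m_i(S)\}$ for all $i\in A$\;
}
Give $R$ to the only agent left in $A$\;
\caption{Last diminisher with credits}\label{alg:main}
\end{algorithm}

To see why the credits matter, take three agents and seven goods that everyone values at $1$, so that $p_i=7/3$. Without credits, the bundles would have sizes $3,3,1$, and the last agent would not be PROPm-satisfied. With credits, the first agent still takes three goods, but the others then have credit $1$ and accept two goods each.

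\section{Correctness of the Algorithm}\label{sec:correct}

We show that, once her credit is counted, every waiting agent sees enough remaining value to give all waiting agents a share.

\begin{lemma}\label{lem:inv}
Line~\ref{line:choose} can always be carried out. Initially, and after every round,
\begin{equation}\label{eq:inv}
v_i(R)+c_i\;\geq\;|A|\,p_i\qquad\text{for all } i\in A.
\end{equation}
\end{lemma}

\begin{proof}
Initially, \eqref{eq:inv} holds with equality. Suppose that it holds at the start of a round, and let $A$, $R$, and $c_i$ denote the values at that time. Every waiting agent accepts $R$, so a minimal accepted set $S\subseteq R$ exists. Let $i$ be an agent who is still waiting after the round, and let $c_i'$ be her new credit.

If $S=\emptyset$, the left side of \eqref{eq:inv} is unchanged and the right side does not increase. Otherwise, let $j$ be a good that $i$ values least in $S$, so that $c_i'\geq v_{ij}$. By minimality, $i$ rejects $S\setminus\{j\}$, that is, $v_i(S\setminus\{j\})<p_i-c_i$. Hence
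\[
v_i(R\setminus S)+c_i'\;\geq\; v_i(R)-v_i(S\setminus\{j\})\;>\;v_i(R)+c_i-p_i\;\geq\;(|A|-1)\,p_i. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:propm}
Algorithm~\ref{alg:main} returns a PROPm allocation.
\end{lemma}

\begin{proof}
The algorithm stops after $n-1$ rounds and allocates every good. Each agent $i$ accepts $X_i$ when she receives it: this holds by line~\ref{line:choose} for all agents but the last, and by \eqref{eq:inv} with $|A|=1$ for the last. Her credit at that moment is either $0$ or $m_i(X_k)$ for some $k\neq i$, so it is at most $d_i(X)$. Thus $v_i(X_i)+d_i(X)\geq p_i$.
\end{proof}

\section{Running Time}\label{sec:time}

One scan of the goods implements line~\ref{line:choose}. Start with $S=R$, which is accepted. For each $j\in R$ in turn, delete $j$ from $S$ if some waiting agent accepts $S\setminus\{j\}$. The final set $S$ is clearly accepted. If $j$ remains in it, then all waiting agents rejected a superset of $S\setminus\{j\}$ when $j$ was examined. Since values are nonnegative, they also reject every subset of $S\setminus\{j\}$. So $S$ is minimal.

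If we store the numbers $v_i(S)$ during the scan, each good takes $O(n)$ operations. A round, including the update of the credits, therefore takes $O(nm)$ operations, and the whole algorithm takes $O(n^2m)$. Every number involved is a share $p_i$ or a sum of at most $m+1$ input values, so it has polynomial bit length when the input is rational. Together with Lemma~\ref{lem:propm}, this proves Theorem~\ref{thm:main}.\qed

\section{Subadditive Valuations}\label{sec:subadd}

Now let each $v_i:2^M\to\mathbb{R}_{\geq 0}$ be monotone and subadditive, that is, $v_i(S)\leq v_i(S\cup T)\leq v_i(S)+v_i(T)$ for all $S,T\subseteq M$. As before, let $p_i=v_i(M)/n$. For additive valuations, the guarantee below is exactly PROPm.

\begin{theorem}\label{thm:subadd}
For nonnegative monotone subadditive valuations, there is an allocation $X$ in which, for every agent $i$, either $v_i(X_i)\geq p_i$, or some other agent $k$ has $X_k\neq\emptyset$ and
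\[
v_i(X_i\cup\{j\})\geq p_i\qquad\text{for all } j\in X_k.
\]
It can be found with $O(n^2m^2)$ value queries.
\end{theorem}

\begin{proof}
We run Algorithm~\ref{alg:main} with a different acceptance rule in place of the credits. Let $B$ be the most recent nonempty bundle handed out, and put $u_i(S)=\min_{j\in B}v_i(S\cup\{j\})$. As long as there is no such bundle, put $u_i(S)=v_i(S)$. Agent $i$ accepts $S$ if $u_i(S)\geq p_i$. An agent who accepts her bundle has the stated guarantee, so it suffices to maintain the invariant $u_i(R)\geq |A|\,p_i$ for all $i\in A$.

The invariant holds initially, and a round with $S=\emptyset$ changes neither $R$ nor $u_i$. Consider a round with $S\neq\emptyset$, an agent $i$ who keeps waiting, and any $h\in S$. Agent $i$ rejects $S\setminus\{h\}$, so $v_i((S\setminus\{h\})\cup T)<p_i$ for some $T$, where $T$ consists of one good of $B$, or is empty if $B$ is not yet defined. By the invariant and subadditivity,
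\[
|A|\,p_i\;\leq\; v_i(R\cup T)\;\leq\; v_i\big((R\setminus S)\cup\{h\}\big)+v_i\big((S\setminus\{h\})\cup T\big).
\]
Hence $v_i((R\setminus S)\cup\{h\})>(|A|-1)\,p_i$ for every $h\in S$. Since $S$ becomes the new $B$, this is the invariant for the next round.

Each $u_i$ is monotone, so the scan of Section~\ref{sec:time} still finds a minimal accepted set. There are $O(n^2m)$ acceptance tests in total, and each uses at most $m$ queries.
\end{proof}

The step of shifting one good across a split before applying subadditivity also appears in the two-agent argument of Andersen \textit{et al.}~\cite[Theorem~6]{ACIS25}.

\section{Conclusion}

A discrete last diminisher protocol, with one credit per agent, is enough to compute PROPm allocations for nonnegative additive valuations. It does not recover the stronger PROPavg theorem of Kobayashi and Mahara. In their example~\cite[Example~1]{KM22}, three identical agents value four goods at $10,7,7,6$. Algorithm~\ref{alg:main} may give the first good to one agent and then nothing to the next, which is PROPm but not PROPavg. It would be interesting to know whether an equally short argument yields PROPavg.

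\end{document}
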